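\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Reformulating Sparse PCA Exactly\\ with the Fewest Second-Order Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (PCA) seeks the direction of largest variance that uses at most $k$ of $p$ features. Bertsimas, Cory-Wright and Pauphilet reformulated it exactly as a mixed-integer problem with $p$ binary variables and a $p\times p$ semidefinite constraint. We show that the semidefinite constraint can be removed with no error. We first give an explicit mixed-integer second-order cone reformulation with the same binary variables and $O(k^2p)$ continuous variables. For rational data, we then construct in polynomial time exact reformulations with $\lceil\log_2\binom pk\rceil$ binary variables whose only nonlinear constraints are either two second-order cones or $O(\sqrt k)$ three-dimensional ones. Both counts are optimal among formulations with rational coefficients: one second-order cone does not suffice when $k\geq3$, and the cones must in general have total dimension at least $2\sqrt k-2$. The constructions extend to non-negative, rectangular and multi-component sparse PCA.
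\end{abstract}

\noindent\textbf{Keywords:} Sparse PCA, Mixed-Integer Optimization, Second-Order Cone Optimization

\section{Introduction}
A principal component is easier to interpret when it involves few features. Given a covariance matrix $\Sig\in S^p_+$ and a budget $1\leq k\leq p$, sparse PCA therefore asks for
\begin{equation}\label{spca}
\OPT(\Sig):=\max_{\bm x\in\R^p}\ \bm x^\top\Sig\bm x\quad\text{s.t.}\quad\|\bm x\|_2=1,\ \|\bm x\|_0\leq k.
\end{equation}
Equivalently, it maximizes $\lmax(\Sig_S)$ over the principal submatrices $\Sig_S$ of order $k$.

To certify optimality by branch-and-bound, one wants a formulation that is convex apart from its integer variables. \citet[Theorem 1]{BCP} proved that $\OPT(\Sig)$ is the value of the mixed-integer semidefinite optimization problem (MISDO)
\begin{equation}\label{misdo}
\max_{\substack{\bm z\in\{0,1\}^p,\ \bm e^\top\bm z\leq k\\ \bm X\in S^p_+}}\langle\Sig,\bm X\rangle\quad\text{s.t.}\quad\mathrm{tr}(\bm X)=1,\ \ |X_{i,j}|\leq M_{i,j}z_i,\ \ \sum_j|X_{i,j}|\leq\sqrt k\,z_i,
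\end{equation}
where $M_{i,i}=1$ and $M_{i,j}=1/2$ for $i\neq j$. The semidefinite constraint is the expensive part of \eqref{misdo}, and they avoid it in two ways. Their cutting-plane method is exact, but its iteration bound is the number of supports. Their second-order cone relaxation is compact, but it only bounds the optimum.

In this paper, we show that a compact mixed-integer second-order cone optimization problem (MISOCO) can be exact, and we determine how many cones it needs. We call a formulation \emph{exact} if it attains the optimal value $\OPT(\Sig)$ and the binary variables of each optimal solution encode an optimal support.

\subsection{Background and Literature Review}
\paragraph{Exact Formulations:}
Besides \eqref{misdo}, exact MISDOs were given by \citet{GP}, in the setting of restricted isometry constants, and by \citet{LX}. The latter also give a mixed-integer linear formulation that is accurate to a prescribed tolerance. \citet{DMW} obtain dual bounds from convex integer programs, and \citet{BM} use a MISOCO to compute a different estimator of a sparse component. To our knowledge, no polynomial-size exact convex mixed-integer formulation of \eqref{spca} was known without semidefinite constraints. One does not follow from NP-completeness of integer programming. A rational mixed-integer linear problem has a rational value, whereas $\OPT(\Sig)$ can have algebraic degree $k$ for rational $\Sig$.

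\paragraph{Convex Relaxations:}
The semidefinite relaxation of \citet{dA} has been followed by many others, including those of \citet{KTR} and \citet{CL}. \citet{BCP} obtain second-order cone relaxations by keeping only the $2\times2$ minors of $\bm X$. These approaches give upper bounds that need not be tight.

\paragraph{Second-Order Cone Representability:}
\citet{Faw} proved that $S^3_+$ has no second-order cone representation, and \citet{Ave} proved that representing $S^k_+$ requires a semidefinite block of order $k$. These results appear to rule out our goal. We show that they do so when $\Sig$ occurs only in the objective, and we avoid them by placing $\Sig$ in the constraints. On the positive side, \citet{BdH} represent certain quadratic problems with second-order cones after diagonalizing them. That step is unavailable here, because the matrix to be diagonalized depends on the unknown support. \citet{Sch} proved that every closed convex semialgebraic subset of the plane is second-order cone representable.

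\subsection{Contributions and Structure}
Our main contribution is to replace the semidefinite constraint in \eqref{misdo} by an optimal number of second-order cones. Table~\ref{tab} summarizes the comparison. The paper is organized as follows:
\begin{itemize}
\item In Section~\ref{sec:explicit}, we give an explicit exact MISOCO that is valid for all real data and whose size depends only on $p$ and $k$.
\item In Section~\ref{sec:few}, we reduce the nonlinear constraints to two second-order cones, or to $O(\sqrt k)$ three-dimensional ones, when the data are rational.
\item In Section~\ref{sec:lower}, we prove matching lower bounds. They are unconditional, and they allow any number of linear constraints and integer variables.
\item In Section~\ref{sec:ext}, we treat the three extensions proposed by \citet[Section 5]{BCP}. For non-negative sparse PCA with $k\geq5$, their semidefinite approach gave only bounds.
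\end{itemize}
Our results concern what can be formulated exactly. We report no numerical experiments and make no claim about solver running times.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}\toprule
Formulation & Binary variables & Nonlinear constraints & Total cone dimension\\\midrule
Problem \eqref{misdo} & $p$ & one semidefinite, of order $p$ & $p(p+1)/2$\\
Theorem \ref{thm:explicit} & $p$ & $3p+k-1$ second-order & $O(k^2p)$\\
Theorem \ref{thm:few}(a) & $\lceil\log_2\binom pk\rceil$ & two second-order (optimal) & polynomial\\
Theorem \ref{thm:few}(b) & $\lceil\log_2\binom pk\rceil$ & $O(\sqrt k)$ second-order & $O(\sqrt k)$ (optimal order)\\\bottomrule
\end{tabular}
\caption{Exact polynomial-size formulations of sparse PCA.}\label{tab}
\end{table}

\paragraph{Notation:}
Vectors and matrices are bold, $[p]=\{1,\dots,p\}$, $\bm e$ is the all-ones vector and $\mathbb I$ is the identity. A second-order cone constraint of dimension $d+2$ is $\|\bm\ell\|_2^2\leq ab$, $a,b\geq0$, where $\bm\ell\in\R^d$, $a$ and $b$ are affine in the variables. It is equivalent to $\|(2\bm\ell,a-b)\|_2\leq a+b$. In dimension three, it says that a $2\times2$ matrix is positive semidefinite. The semidefinite cone $S^r_+$ has order $r$ and dimension $r(r+1)/2$. The \emph{total cone dimension} of a formulation is the sum of the dimensions of its second-order and semidefinite constraints. Linear constraints are not counted in it.

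\section{An Exact Mixed-Integer Second-Order Cone Reformulation}\label{sec:explicit}
Keeping only $2\times2$ minors loses nothing when the objective matrix is tridiagonal \citep[cf.][]{KK}, and the method of \citet{Lan} makes a symmetric matrix tridiagonal on a Krylov space. The Lanczos basis depends on the support, so it cannot be computed in advance. In Section~\ref{sec:fixed}, we define it implicitly by linear equations. In Section~\ref{sec:select}, we let the binary variables choose these equations.

\subsection{A Second-Order Cone Problem for a Fixed Support}\label{sec:fixed}
We use variables $\bm C,\bm C'\in\R^{k\times k}$ and $\bm R,\bm R'\in\R^{(k+1)\times k}$, with rows and columns indexed from $0$. Consider
\begin{equation}\label{core}
\begin{aligned}
\max\quad&\sum_{i=0}^{k-1}\left(R_{i+1,i}+R'_{i,i}\right)\\
\text{s.t.}\quad&C_{l,i}=C'_{l,i}=0\quad\forall l>i,\qquad R_{l,i}=R'_{l,i}=0\quad\forall l<i,\\
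&\sum_{i=0}^{k-1}R_{i,i}=1,\qquad C'_{0,0}=0,\qquad C_{i,i}\geq0\quad\forall i,\\
&\left(C'_{i,i}-C_{i-1,i}\right)^2\leq4\,C_{i-1,i-1}\,C_{i,i}\quad\forall i\in[k-1].
\end{aligned}
\end{equation}
The data enter through linear equations that link $(\bm R,\bm R')$ to $(\bm C,\bm C')$.

\begin{lemma}\label{lem:lanczos}
Let $\bm B$ be symmetric of order at most $k$, let $\bm v$ be a unit vector, and put $H_{l,i}=\bm v^\top\bm B^{l+i}\bm v$ for $0\leq l\leq k$ and $0\leq i<k$. Add the equations $\bm R=\bm H\bm C$ and $\bm R'=\bm H\bm C'$ to \eqref{core}. Then the maximum is attained, and it equals the largest eigenvalue of $\bm B$ that has an eigenvector not orthogonal to $\bm v$.
\end{lemma}

\begin{proof}
For polynomials $q,r\in\R[t]$, write $\langle q,r\rangle=\bm v^\top q(\bm B)r(\bm B)\bm v$. The Krylov space $\mathcal V=\{q(\bm B)\bm v\}$ is spanned by the projections of $\bm v$ onto the eigenspaces of $\bm B$. Hence the eigenvalue in the statement is the maximum of $\bm x^\top\bm B\bm x$ over unit vectors $\bm x\in\mathcal V$.

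Let $m=\dim\mathcal V\leq k$, so that $\bm v,\dots,\bm B^{m-1}\bm v$ is a basis of $\mathcal V$. Gram--Schmidt gives monic orthogonal polynomials $\pi_0,\dots,\pi_{m-1}$ with $\deg\pi_i=i$. Put $h_i=\langle\pi_i,\pi_i\rangle>0$ and $g_i=\langle t\pi_i,\pi_i\rangle$. We have $\langle t\pi_{i-1},\pi_i\rangle=h_i$, and $\langle t\pi_l,\pi_i\rangle=0$ for $l<i-1$. Thus $\bm x=\sum_i\xi_i\pi_i(\bm B)\bm v$ satisfies
\[
\|\bm x\|_2^2=\sum_{i<m}h_i\xi_i^2,\qquad\bm x^\top\bm B\bm x=\sum_{i<m}g_i\xi_i^2+2\sum_{1\leq i<m}h_i\xi_{i-1}\xi_i.
\]
Since $h_i>0$, some maximizer has $\bm\xi\geq\bm0$. Setting $a_i=\xi_i^2$ shows that the eigenvalue equals
\begin{equation}\label{tri}
\max\Big\{\sum_{i<m}g_ia_i+2\sum_{1\leq i<m}h_iu_i\ :\ \sum_{i<m}h_ia_i=1,\ \bm a\geq\bm0,\ u_i^2\leq a_{i-1}a_i\Big\}.
\end{equation}

We now identify \eqref{core} with \eqref{tri}. Column $i$ of $\bm C$ lists the coefficients of a polynomial $q_i$ of degree at most $i$, and $R_{l,i}=\langle t^l,q_i\rangle$. The zeros prescribed in $\bm R$ say that $q_i$ is orthogonal to all polynomials of degree less than $i$. There are two cases.
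\begin{itemize}
\item If $i\geq m$, then $q_i(\bm B)\bm v$ lies in $\mathcal V$ and is orthogonal to $\mathcal V$. So column $i$ of $\bm R$ vanishes, and likewise for $\bm R'$.
\item If $i<m$, the condition says exactly that $q_i=a_i\pi_i$, where $a_i:=C_{i,i}$. So $R_{i,i}=h_ia_i$, and likewise $R'_{i,i}=h_iC'_{i,i}$. With $C_{-1,0}:=0$, expanding $tq_i$ in monomials gives
\[
g_ia_i=\langle tq_i,\pi_i\rangle=a_i\langle t^{i+1},\pi_i\rangle+C_{i-1,i}\langle t^i,\pi_i\rangle=R_{i+1,i}+h_iC_{i-1,i}.
\]
Therefore $R_{i+1,i}+R'_{i,i}=g_ia_i+2h_iu_i$, where $u_i:=(C'_{i,i}-C_{i-1,i})/2$ and $u_0=0$.
\end{itemize}
Each feasible point of \eqref{core} thus gives a feasible point of \eqref{tri} with the same value. Conversely, given $(\bm a,\bm u)$, define the columns $i<m$ by these formulas and set the other columns to zero.
\end{proof}

\subsection{Selecting the Support}\label{sec:select}
We apply Lemma~\ref{lem:lanczos} with $\bm B=\Sig_S$, where $S$ is the support of $\bm z$, and with $\bm v$ the coordinate vector of the first index in $S$. That index is marked by a continuous vector $\bm s$:
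\begin{equation}\label{support}
\bm z\in\{0,1\}^p,\quad\bm e^\top\bm z\leq k,\quad\bm0\leq\bm s\leq\bm z,\quad\bm e^\top\bm s=1,\quad s_1+\dots+s_j\geq z_j\quad\forall j\in[p].
\end{equation}
To multiply by $\bm H$, we use Horner's rule. Let $\bm c_l$ and $\bm r_l$ be row $l$ of $(\bm C\ \bm C')$ and of $(\bm R\ \bm R')$, and put $\bm c_l=\bm0$ for $l<0$. Introduce variables $\bm Y^1,\dots,\bm Y^{2k}\in\R^{p\times2k}$, set $\bm Y^0=\bm0$, and abbreviate $\bm W^\tau=\bm Y^\tau-\Sig\bm Y^{\tau-1}$. With a subscript $j$ denoting row $j$, impose for each $j\in[p]$:
\begin{equation}\label{horner}
\begin{aligned}
\sum_{\tau=1}^{2k}\|\bm Y^\tau_j\|_2^2&\leq z_j\,\rho_{j,1},\qquad\quad
\sum_{\tau=1}^{2k}\|\bm W^\tau_j\|_2^2\leq(1-z_j+s_j)\,\rho_{j,2},\\
\sum_{\tau=1}^{2k}\|\bm W^\tau_j-\bm c_{k-\tau}\|_2^2&+\sum_{l=0}^{k}\|\bm Y^{k+l}_j-\bm r_l\|_2^2\leq(1-s_j)\,\rho_{j,3}.
\end{aligned}
\end{equation}
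The variables $\rho_{j,i}\geq0$ appear nowhere else. This is a standard way to switch equations on and off without a big-$M$ constant \citep[cf.][]{NS}.

\begin{theorem}\label{thm:explicit}
For every real symmetric $\Sig$, Problem \eqref{core} with the constraints \eqref{support} and \eqref{horner} is an exact MISOCO reformulation of \eqref{spca}. It has $p$ binary variables, $O(k^2p)$ continuous variables and $3p+k-1$ second-order cone constraints. Up to sign, each coefficient is $0$, $1$, $2$, $k$ or an entry of $\Sig$.
\end{theorem}

\begin{remark}
When $k=o(\sqrt p)$, this formulation has asymptotically fewer variables than \eqref{misdo}. Its continuous relaxation is weak, because $\bm\rho$ is unbounded. One may add any valid second-order cone relaxation in $(\bm z,\bm X)$ and bound the objective by $\langle\Sig,\bm X\rangle$. This preserves exactness and makes the continuous relaxation at least as tight as the one added.
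\end{remark}

\begin{proof}
Fix $\bm z$ with support $S$, where $|S|\leq k$. The constraints \eqref{support} hold precisely when $S\neq\emptyset$ and $\bm s$ is the coordinate vector of $j_0=\min S$. Each $\rho_{j,i}$ in \eqref{horner} is then multiplied by $0$ or $1$. In the first case the left-hand side must vanish. In the second case the constraint holds for large $\rho_{j,i}$.

Hence \eqref{horner} says that the rows of $\bm Y^\tau$ outside $S$ vanish and that, with $\bm B=\Sig_S$ and $\bm v=\bm s_S$, the rows in $S$ satisfy
\[
\bm Y^\tau_S=\bm B\bm Y^{\tau-1}_S+\bm v\bm c_{k-\tau},\qquad\bm r_l=\bm v^\top\bm Y_S^{k+l}.
\]
The recursion determines every $\bm Y^\tau$ and gives $\bm Y_S^{k+l}=\sum_{i=0}^{k-1}\bm B^{l+i}\bm v\bm c_i$. After eliminating $\bm Y$ and $\bm\rho$, exactly the equations $\bm R=\bm H\bm C$ and $\bm R'=\bm H\bm C'$ remain.

By Lemma~\ref{lem:lanczos}, the value for this $\bm z$ is at most $\lmax(\Sig_S)\leq\OPT(\Sig)$. Now let $S$ be the support of an optimal $\bm x$ in \eqref{spca}. Then $\bm x_S$ is a leading eigenvector of $\Sig_S$ with $x_{j_0}\neq0$, so the value equals $\OPT(\Sig)$.
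\end{proof}

\section{Exact Reformulations with the Fewest Cones}\label{sec:few}
For rational data, almost all of the cones can be traded for linear constraints. Formally, we have the following result.

\begin{theorem}\label{thm:few}
Given $k$ and a rational symmetric $\Sig$, one can construct in polynomial time an exact MISOCO reformulation of \eqref{spca} with rational coefficients, $\lceil\log_2\binom pk\rceil$ binary variables and bounded continuous variables. Its nonlinear constraints can be chosen to be either
\begin{enumerate}
\item[(a)] two second-order cone constraints, or
\item[(b)] at most $9\lceil\sqrt{k+2}\,\rceil$ three-dimensional second-order cone constraints.
\end{enumerate}
\end{theorem}

\begin{remark}
The time bound prevents the construction from solving \eqref{spca} by enumeration and recording the answer. Unlike in Theorem~\ref{thm:explicit}, the number of linear constraints depends on the bit length of $\Sig$.
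\end{remark}

We reduce the theorem to a single support in Section~\ref{sec:circuit}, and prove the two parts in Sections~\ref{sec:two} and~\ref{sec:sqrt}. We use the following standard facts \citep[Chapters 8 and 10]{BPR}. Over $\Q$, one can in polynomial time compute characteristic polynomials and squarefree parts, isolate real roots and refine them to a given number of bits, and find the sign of one polynomial at a root of another. Moreover, the complex roots of an integer polynomial of bit length $b$ have modulus at most $2^{\mathrm{poly}(b)}$, and distinct roots are at least $2^{-\mathrm{poly}(b)}$ apart.

\subsection{Sharing Cones Between Supports}\label{sec:circuit}
The next lemma combines two known devices: logarithmic encodings \citep[see][]{VN} and the simulation of Boolean circuits by linear inequalities \citep[see][]{Yan}.

\begin{lemma}\label{lem:circuit}
Suppose a polynomial-time algorithm maps an instance and a string $\bm u\in\{0,1\}^m$, of polynomial length, to a feasible problem
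\begin{equation}\label{template}
\max\left\{\phi_0(\bm y):\ \bm y\in[0,1]^N,\ \bm\phi_1(\bm y)\leq\bm0,\ \bm\phi_2(\bm y)\in\mathcal K\right\},
\end{equation}
where $\phi_0,\bm\phi_1,\bm\phi_2$ are rational affine maps and $\mathcal K$ is a product of second-order cones. Suppose that $\mathcal K$ and all dimensions are independent of $\bm u$. Then one can construct in polynomial time a rational MISOCO with binary variables $\bm u$, bounded continuous variables and cone $\mathcal K$, whose value for each fixed $\bm u$ is that of \eqref{template}.
\end{lemma}

\begin{proof}
Give each scalar affine function in \eqref{template} its own variable $w$. It is defined by an equation $qw=n_0+\sum_jn_jy_j$, with integers $q\geq1$ and $n_j$ that depend on $\bm u$. These integers have at most $b$ bits for a known polynomial bound $b$, so we may impose $|w|\leq M:=(N+1)2^b$. Write each integer as a difference of two binary expansions.

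For the given instance, all these bits are computed from $\bm u$ by a circuit of NAND gates that can be built in polynomial time. Model a gate with inputs $\beta_1,\beta_2$ by a continuous variable $\beta\in[0,1]$ with
\[
\beta\geq1-\beta_1,\qquad\beta\geq1-\beta_2,\qquad\beta\leq2-\beta_1-\beta_2.
\]
By induction along the circuit, a binary $\bm u$ forces every gate to its Boolean value. The defining equations are now linear in the bits and in products $\beta x$ of a bit with a variable satisfying $|x|\leq M$. Replace each product by a variable $\omega$ with $|\omega|\leq M\beta$ and $|\omega-x|\leq M(1-\beta)$, which forces $\omega=\beta x$. Finally, state the objective and the constraints of \eqref{template} in the variables $w$.
\end{proof}

Take $m=\lceil\log_2\binom pk\rceil$. Read $\bm u$ as an integer modulo $\binom pk$, and let $S(\bm u)$ be the $k$-subset with that lexicographic rank, which is computable in polynomial time. To prove Theorem~\ref{thm:few}, it now suffices to compute a problem \eqref{template} with value $\lmax(\Sig_{S(\bm u)})$ and the stated cones. Dimensions can be made independent of $\bm u$ by padding with zeros.

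\subsection{A Reformulation with Two Cones}\label{sec:two}
We use the secular equation of the symmetric arrowhead companion matrix of \citet{Fie}.

\begin{lemma}\label{lem:two}
Given a rational symmetric $\bm B$, one can compute in polynomial time a problem \eqref{template} with two second-order cones and value $\lambda:=\lmax(\bm B)$.
\end{lemma}

\begin{proof}
Let $f$ be the monic squarefree part of the characteristic polynomial, with roots $\lambda=\lambda_1>\dots>\lambda_r$. If $r=1$, then $\lambda$ is rational and a constant objective suffices. Otherwise, compute rationals $d_i\in(\lambda_{i+1},\lambda_i)$ for $i\in[r-1]$. Partial fractions give
\[
\frac{f(x)}{\prod_i(x-d_i)}=x-\alpha-\sum_i\frac{c_i}{x-d_i},\qquad c_i=-\frac{f(d_i)}{\prod_{l\neq i}(d_i-d_l)},\qquad\alpha\in\Q.
\]
Here $c_i>0$, because $f(d_i)$ has sign $(-1)^i$ and the denominator has sign $(-1)^{i-1}$.

A positive rational $n/q=nq/q^2$ can be written in polynomial time as a sum of rational squares, since each power of two in the binary expansion of $nq$ is a square or twice a square. Splitting each $c_i$ in this way and setting $x=\lambda$, we obtain
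\begin{equation}\label{secular}
\lambda-\alpha=\sum_j\frac{b_j^2}{\lambda-\delta_j},
\end{equation}
with rationals $b_j\geq0$ and $\delta_j\leq d_1<\lambda$. Put $\Gamma=1+\max_j(d_1-\delta_j)$. Over variables $\tau,\rho,w_j\in[0,1]$, consider
\[
\max\ d_1+(\alpha-d_1)\tau+2\sum_jb_jw_j-\Gamma\rho\quad\text{s.t.}\quad\sum_jw_j^2\leq\tau(1-\tau),\quad\sum_j(d_1-\delta_j)w_j^2\leq\Gamma\tau\rho.
\]
After splitting each $d_1-\delta_j$ into squares, these are two rational second-order cone constraints.

If $\tau=0$, then $\bm w=\bm0$ and the objective is at most $d_1<\lambda$. If $\tau>0$, the AM--GM inequality, \eqref{secular} and the two constraints give
\[
2\sum_jb_jw_j\leq\tau\sum_j\frac{b_j^2}{\lambda-\delta_j}+\frac1\tau\sum_j(\lambda-\delta_j)w_j^2\leq\tau(\lambda-\alpha)+(\lambda-d_1)(1-\tau)+\Gamma\rho.
\]
So the objective is at most $\lambda$. Equality holds throughout at
\[
\tau=\Big(1+\sum_j\frac{b_j^2}{(\lambda-\delta_j)^2}\Big)^{-1},\qquad w_j=\frac{\tau b_j}{\lambda-\delta_j},\qquad\rho=\frac1{\Gamma\tau}\sum_j(d_1-\delta_j)w_j^2.
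\]
At this point $\sum_jw_j^2=\tau(1-\tau)$, so all variables lie in $[0,1]$.
\end{proof}

This proves Theorem~\ref{thm:few}(a).

\subsection{A Reformulation with $O(\sqrt k)$ Three-Dimensional Cones}\label{sec:sqrt}
\citet{PS} evaluate a polynomial of degree $k$ with $O(\sqrt k)$ nonscalar multiplications. A multiplication is not a convex operation, so their scheme does not directly give a conic formulation. We first rescale around the root so that the quadratic term dominates all higher terms. We then use $O(\sqrt k)$ cones to prove that this term absorbs every nonconvex contribution. Certifying a tangent inequality locally by $2\times2$ blocks is in the spirit of \citet{Sch}.

\begin{lemma}\label{lem:root}
Let $f$ be a squarefree integer polynomial of degree at most $k$, and let $\mu$ be a real root of $f$, given by an isolating interval. Put $n=\lceil\sqrt{k+2}\,\rceil$. One can compute in polynomial time a problem \eqref{template} with at most $9n$ three-dimensional second-order cones and value $\mu$.
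\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Note that $n\geq2$, and put $\eta=1/(6n^6)$. The root bounds above give an integer $K\geq2$ of polynomial bit length such that $|f'(\mu)|\geq2/K$, and $|f^{(j)}(x)|\leq K$ for all $j\geq0$ whenever $|x-\mu|\leq1$. Set $w=\eta/(3K^4)$ and compute a rational $a$ with $a\leq\mu\leq a+w$.

Let $f_j=f^{(j)}(a)/j!$. Since $|f_1-f'(\mu)|\leq Kw\leq1/K$, the number $f_1$ has the sign of $f'(\mu)$, and $|f_1|\geq1/K$. Define
\[
\gamma=1-\frac{f_2}{f_1},\qquad F(t)=\frac{f(a+wt)\,(1+\gamma wt)}{f_1w^2},\qquad\nu=\frac{\mu-a}{w}\in[0,1].
\]
Then $|\gamma|\leq2K^2$. For $j\geq2$, the coefficient of $t^j$ in $F$ is $w^{j-2}(f_j+\gamma f_{j-1})/f_1$. It equals $1$ for $j=2$, and its absolute value is at most $3K^4w=\eta$ for $j\geq3$. Since $|\gamma w|<1$, we also have
\[
F(\nu)=0,\qquad F'(\nu)=\frac{f'(\mu)(1+\gamma w\nu)}{f_1w}>0.
\]
Put $T=t^n$. As $\deg F\leq k+1<n^2$, we can write
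\begin{equation}\label{ps}
F=F_0+F_1t+t^2+\eta\sum_{i=0}^{n-1}A_i(t)\,T^i,
\end{equation}
where each $A_i$ has degree less than $n$ and rational coefficients in $[-1,1]$. Let $P_i=A_i+T^i$.

\medskip\noindent\emph{Step 2: the formulation.} Take variables $y_1,\dots,y_{2n^2}\in[0,1]$. Define a linear functional $L$ on polynomials of degree at most $2n^2$ by $L(1)=1$ and $L(t^e)=y_e$. We maximize $a+wy_1$ subject to $L(F)\leq0$ and
\begin{equation}\label{minors}
\begin{pmatrix}L(g)&L(gP)\\L(gP)&L(gP^2)\end{pmatrix}\succeq\bm0
\end{equation}
for the following pairs $(g,P)$:
\[
(X^l,X)\ \text{ and }\ (1-X^l,X)\quad\text{for }X\in\{t,T\},\ 0\leq l\leq2n-2;\qquad(1,P_i)\quad\text{for }0\leq i<n.
\]
There are $4(2n-1)+n\leq9n$ pairs. The point $y_e=\nu^e$ is feasible, because $F(\nu)=0$ and $g(\nu)\geq0$ for every pair. Its value is $\mu$.

\medskip\noindent\emph{Step 3: the upper bound.} Let $\bm y$ be feasible. We must show that $y_1\leq\nu$. Constraint \eqref{minors} implies $L(g(P-\xi)^2)\geq0$ for every real $\xi$. Define
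\[
\Delta(P)=L(P)-P(\nu)-P'(\nu)(y_1-\nu).
\]
This is linear in $P$ and vanishes on affine polynomials. It equals $L(P)$ when $P(\nu)=P'(\nu)=0$. In particular, $\delta:=\Delta(t^2)=L((t-\nu)^2)\geq0$.

Let $X\in\{t,T\}$ and $\xi=X(\nu)\in[0,1]$. The first two families of pairs give
\[
0\leq L\big(X^l(X-\xi)^2\big)\leq L\big((X-\xi)^2\big)\qquad(0\leq l\leq2n-2).
\]
For $1\leq e\leq2n$, we have the identity
\[
X^e-\xi^e-e\xi^{e-1}(X-\xi)=(X-\xi)^2\sum_{l=0}^{e-2}(e-1-l)\,\xi^{e-2-l}X^l.
\]
Applying $\Delta$, which agrees with $L$ on the right-hand side, yields
\begin{equation}\label{power}
0\leq\Delta(X^e)-e\xi^{e-1}\Delta(X)\leq\binom e2L\big((X-\xi)^2\big).
\end{equation}
For $X=t$, this gives the first bound in \eqref{bounds} below. That bound implies $0\leq\Delta(T)\leq n^2\delta/2$ and $L((T-\nu^n)^2)=\Delta(t^{2n})-2\nu^n\Delta(t^n)\leq2n^2\delta$. So \eqref{power} with $X=T$ gives the second:
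\begin{equation}\label{bounds}
0\leq\Delta(t^e)\leq e^2\delta/2,\qquad0\leq\Delta(T^e)\leq e^2n^2\delta\qquad(0\leq e\leq2n).
\end{equation}

Now fix $i<n$ and put $\xi_i=P_i(\nu)$, so that $|\xi_i|\leq2n$. We have
\[
2A_iT^i=(P_i-\xi_i)^2+2\xi_iP_i-\xi_i^2-A_i^2-T^{2i}.
\]
The pair $(1,P_i)$ gives $\Delta((P_i-\xi_i)^2)\geq0$. The absolute values of the coefficients of $A_i$ sum to at most $n$, and those of $A_i^2$ to at most $n^2$. Hence \eqref{bounds} gives
\[
|\Delta(P_i)|\leq2n^4\delta,\qquad|\Delta(A_i^2)|\leq2n^4\delta,\qquad\Delta(T^{2i})\leq4n^4\delta.
\]
Therefore $\Delta(A_iT^i)\geq-(4n^5+3n^4)\delta\geq-6n^5\delta$. By \eqref{ps}, $\Delta(F)\geq\delta-6\eta n^6\delta=0$. It follows that
\[
0\geq L(F)=F'(\nu)(y_1-\nu)+\Delta(F)\geq F'(\nu)(y_1-\nu),
\]
and so $y_1\leq\nu$.
\end{proof}

Theorem~\ref{thm:few}(b) follows by taking $f$ to be the squarefree part of the characteristic polynomial of $\Sig_{S(\bm u)}$, with denominators cleared, and $\mu$ its largest root.

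\section{Lower Bounds for Exact Reformulations}\label{sec:lower}
In this section, a \emph{mixed-integer conic problem} maximizes a linear function subject to finitely many linear, second-order cone and semidefinite constraints. It may have any finite number of continuous and integer variables, bounded or not.

\subsection{The Number and Dimension of the Cones}
We first show that neither part of Theorem~\ref{thm:few} can be improved, apart from the constant in part (b).

\begin{theorem}\label{thm:lower}
For all $2\leq k\leq p$, there is a rational $\Sig\in S^p_+$ with the following property. If a mixed-integer conic problem with rational coefficients attains the optimal value $\OPT(\Sig)$, then:
\begin{enumerate}
\item[(a)] if $k\geq3$ and it has no semidefinite constraint, it has at least two second-order cone constraints;
\item[(b)] its total cone dimension $D$ is at least $2\sqrt k-2$.
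\end{enumerate}
\end{theorem}

\begin{remark}
The theorem places no limit on the size of the problem or on the time spent constructing it. Part (a) rests on algebraic degree, which \citet{NR} studied for generic second-order cone problems. Part (b) counts parameters, as does the lower bound of \citet{PS} for polynomial evaluation.
\end{remark}

\begin{proof}
\emph{Step 1: removing the linear inequalities.} Fix the integer variables at their values in an optimal solution. Let $\bm w\in\R^D$ collect the arguments of the cones, let $\mathcal K$ be the product of the cones, and let $\theta$ be the objective. The pairs $(\bm w,\theta)$ allowed by the linear constraints form a rational polyhedron. The optimal pair $(\bm w^\star,\theta^\star)$ lies in the relative interior of a face, whose affine hull $\mathcal A$ is rational. We have
\begin{equation}\label{reduced}
\theta^\star=\max\{\theta:(\bm w,\theta)\in\mathcal A,\ \bm w\in\mathcal K\},
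\end{equation}
because a short step towards a better point would stay in the face and in $\mathcal K\times\R$.

\medskip\noindent\emph{Step 2: the choice of $\Sig$, and part (b).} Consider all problems \eqref{reduced} with $D<2\sqrt k-2$. If $\dim\mathcal A=d$, then $\mathcal A$ is the graph of an affine map from $d$ of the coordinates to the other $D+1-d$. This map has
\[
(d+1)(D+1-d)\leq(D+2)^2/4<k
\]
coefficients. Pad them to a vector $\bm\pi\in\R^{k-1}$, which is rational when $\mathcal A$ is.

There are finitely many choices of $\mathcal K$ and of the $d$ coordinates. For each choice, consider the set of pairs $(\bm\pi,\theta)$ such that $\theta$ is the maximum in \eqref{reduced}. By quantifier elimination \citep[Chapter 2]{BPR}, it is described by the signs of finitely many polynomials in $\Q[\bm\pi,\theta]$. Let $\mathcal F$ collect these polynomials over all choices. If $\theta$ is the maximum for $\bm\pi$, then $\theta$ is a root of some $\Phi(\bm\pi,\cdot)\not\equiv0$ with $\Phi\in\mathcal F$. Otherwise all signs would be constant near $\theta$, and the maximum value would not be unique.

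Let $\mathcal Z$ be the set of vectors in $\R^k$ all of whose coordinates are roots of a single $\Phi(\bm\pi,\cdot)\not\equiv0$, for some $\Phi\in\mathcal F$ and $\bm\pi\in\R^{k-1}$. Each $\bm\pi$ contributes finitely many vectors, so the semialgebraic set $\mathcal Z$ has dimension at most $k-1$. It is defined over $\Q$, and therefore lies in the zero set of a nonzero rational polynomial. Multiplying over all permutations of the variables makes this polynomial symmetric. Evaluated at the eigenvalues of a symmetric $k\times k$ matrix $\bm B$, it is a nonzero rational polynomial $\Psi(\bm B)$ in the entries of $\bm B$.

The generic symmetric determinant is irreducible, and hence so is $\det(x\mathbb I-\bm B)$ as a polynomial in $x$ and the entries of $\bm B$. Hilbert's irreducibility theorem \citep[Chapter 3]{Ser} states that the rational specializations of $\bm B$ that keep it irreducible in $\Q[x]$ are Zariski dense. Choose one with $\Psi(\bm B)\neq0$. Replacing $\bm B$ by $\bm B+c\mathbb I$ for a sufficiently large integer $c$ keeps both properties and makes $\bm B$ positive definite. Let $\Sig$ be $\bm B$ padded with zeros, so that $\OPT(\Sig)=\lmax(\bm B)$.

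If a rational problem with $D<2\sqrt k-2$ attained this value, then $\lmax(\bm B)$ would be a root of a nonzero rational polynomial $\Phi(\bm\pi,\cdot)$. By irreducibility, every eigenvalue of $\bm B$ would be a root too. The spectrum of $\bm B$ would then lie in $\mathcal Z$, contradicting $\Psi(\bm B)\neq0$.

\medskip\noindent\emph{Step 3: part (a).} The number $\OPT(\Sig)$ has degree $k$ over $\Q$. It therefore suffices to show that $\theta^\star$ has degree at most two when $\mathcal K=\{(w_0,\bar{\bm w}):w_0\geq\|\bar{\bm w}\|_2\}$. Suppose that $\theta^\star$ is irrational. Then $\theta$ is nonconstant on every rational affine space through the optimal point. In particular $\bm w^\star\neq\bm0$, since otherwise $\theta$ would be unbounded on the feasible set $\mathcal A\cap\{\bm w=\bm0\}$. So, near the optimum, feasibility in $\mathcal A$ means $q:=w_0^2-\|\bar{\bm w}\|_2^2\geq0$.

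A feasible point near the optimum with $q>0$ can be improved. Hence, at the optimum, $q$ vanishes, and so does its derivative along every direction of $\mathcal A$ that keeps $\theta$ fixed. Let $\mathcal B\subseteq\mathcal A$ be the rational affine space on which these derivatives vanish. If two points of $\mathcal B$ have the same $\theta$, then $q$ has two critical points on the line through them, and so is constant on it. Thus $q=\psi(\theta)$ on $\mathcal B$ for some function $\psi$. Restricting to a rational line in $\mathcal B$ along which $\theta$ varies shows that $\psi$ is a rational polynomial of degree at most two. It is nonzero, since otherwise we could increase $\theta$ within $\mathcal B$ while keeping $q=0$. As $\psi(\theta^\star)=0$, the claim follows.
\end{proof}

\subsection{Why the Data Must Enter the Constraints}
In \eqref{misdo}, the matrix $\Sig$ occurs only in the objective. No exact MISOCO has this form when $k\geq3$. We deduce this from the theorem of \citet{Ave}, in the following version \citep[Theorem 2.13 and Corollary 1.9]{Sch}. Suppose that a convex set contains an infinite set of points such that, for any $d$ of them, some valid linear inequality is tight at those $d$ and strict at the others. Then every semidefinite representation of the set has a block of order greater than $d$.

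\begin{proposition}
Let $k\geq3$. Suppose that a mixed-integer conic problem has objective $\langle\Sig,\bm X\rangle$ with $\bm X$ symmetric, has constraints independent of $\Sig$, and attains the optimal value $\OPT(\Sig)$ for every $\Sig\in S^p_+$. Then it has a semidefinite constraint of order at least $k$.
\end{proposition}

\begin{proof}
Let $\bm x_t$ be the unit vector in the direction $(1,t,\dots,t^{k-1},0,\dots,0)$, and let $\bm X$ be optimal for $\mathbb I+\bm x_t\bm x_t^\top$. Then $\langle\Sig,\bm X\rangle\leq\lmax(\Sig)$ on $S^p_+$, with equality at this interior point. There $\lmax$ is differentiable with gradient $\bm x_t\bm x_t^\top$, so $\bm X=\bm x_t\bm x_t^\top$.

There are countably many integer assignments, so one of them admits $\bm x_t\bm x_t^\top$ for infinitely many $t$. Fix it. For any $k-1$ of these $t$, some unit vector $\bm y$ is orthogonal to the corresponding $\bm x_t$ and to no other. The valid inequality $\langle\mathbb I-\bm y\bm y^\top,\bm X\rangle\leq1$ is tight at the chosen matrices and strict at the rest. Since second-order cones are representable with blocks of order two, Averkov's theorem gives the result.
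\end{proof}

\section{Three Extensions and their Second-Order Cone Formulations}\label{sec:ext}
Section~\ref{sec:few} uses only that the value of a support is a real algebraic number that can be described in polynomial time. We close by applying it to three variants of \eqref{spca} with rational data.

\subsection{Non-Negative Sparse PCA}
Adding $\bm x\geq\bm0$ to \eqref{spca} gives non-negative sparse PCA \citep{ZS}. The lifting behind \eqref{misdo} then leads to the completely positive cone, which has no semidefinite representation from order five onwards \citep{BKT}. Our approach does not use this cone.

\begin{proposition}
Theorem~\ref{thm:few} holds for non-negative sparse PCA, with $\lceil\log_2\sum_{j=1}^k\binom pj\rceil$ binary variables.
\end{proposition}

\begin{proof}
Call $S$ \emph{admissible} if $1\leq|S|\leq k$ and $\lambda=\lmax(\Sig_S)$ is simple with a strictly positive eigenvector. Each admissible set gives a feasible point of value $\lambda$.

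Conversely, take an optimal $\bm x$ with minimal support $S$. Then $\bm x_S>\bm0$ is a local maximizer of the Rayleigh quotient on $\R^S$, and hence a leading eigenvector. If the leading eigenspace had dimension at least two, we could move within it to a nonzero non-negative vector of smaller support. So $S$ is admissible.

The adjugate of $\lambda\mathbb I-\Sig_S$ is zero if $\lambda$ is a multiple eigenvalue. Otherwise, it is a positive multiple of $\bm v\bm v^\top$ for the leading eigenvector $\bm v$. So $S$ is admissible exactly when all entries of the adjugate are positive. These entries are rational polynomials in $\lambda$, whose signs can be found in polynomial time. Let $\bm u$ encode a nonempty set of size at most $k$, replace it by $\{1\}$ if it is not admissible, and apply Lemmas~\ref{lem:circuit}--\ref{lem:root}.
\end{proof}

\subsection{Sparse PCA on Rectangular Matrices}
Consider maximizing $\bm x^\top\bm A\bm y$ over $k$-sparse unit vectors $\bm x$ and $\bm y$. For supports $S$ and $S'$, the value is the largest eigenvalue of
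\[
\begin{pmatrix}\bm0&\bm A_{S,S'}\\\bm A_{S,S'}^\top&\bm0\end{pmatrix},
\]
a symmetric matrix of order at most $2k$. Letting $\bm u$ encode $(S,S')$ gives an exact polynomial-size MISOCO with two cones, or with at most $9\lceil\sqrt{2k+2}\,\rceil$ three-dimensional cones.

\subsection{Sparse PCA with Multiple Principal Components}
\paragraph{Common Support:}
If $r\leq k$ orthonormal components share a support $S$ of size $k$, then by Ky Fan's theorem their largest total variance is the sum of the $r$ largest eigenvalues of $\Sig_S$. Lemma~\ref{lem:root} applies to any real root. We take one copy of its problem for each of these eigenvalues, counted with multiplicity, and add the objectives. Lemma~\ref{lem:circuit} then gives an exact polynomial-size MISOCO with at most $9r\lceil\sqrt{k+2}\,\rceil$ three-dimensional cones.

\paragraph{Disjoint Support:}
If the components have disjoint supports $S_1,\dots,S_r$ of size at most $k$, the value is $\sum_i\lmax(\Sig_{S_i})$. Let $\bm u$ encode these sets, and map invalid strings to a fixed feasible choice. The same argument gives an exact polynomial-size MISOCO with $2r$ cones, or with at most $9r\lceil\sqrt{k+2}\,\rceil$ three-dimensional cones.

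{\small
\begin{thebibliography}{99}
\bibitem[Averkov(2019)]{Ave} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 2019. arXiv:1806.08656.
\bibitem[Basu et~al.(2006)]{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Behdin and Mazumder(2021)]{BM} K. Behdin and R. Mazumder. Sparse PCA: A new scalable estimator based on integer programming. arXiv:2109.11142, 2021.
\bibitem[Ben-Tal and den Hertog(2014)]{BdH} A. Ben-Tal and D. den Hertog. Hidden conic quadratic representation of some nonconvex quadratic optimization problems. \emph{Math. Program.}, 2014.
\bibitem[Bertsimas et~al.(2020)]{BCP} D. Bertsimas, R. Cory-Wright, and J. Pauphilet. Solving large-scale sparse PCA to certifiable (near) optimality. arXiv:2005.05195, 2020.
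\bibitem[Bodirsky et~al.(2022)]{BKT} M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv preprint, 2022.
\bibitem[Cifuentes and Li(2026)]{CL} D. Cifuentes and Z. Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.
\bibitem[d'Aspremont et~al.(2007)]{dA} A. d'Aspremont, L. El Ghaoui, M. Jordan, and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.}, 2007.
\bibitem[Dey et~al.(2018)]{DMW} S. Dey, R. Mazumder, and G. Wang. Using L1-relaxation and integer programming to obtain dual bounds for sparse PCA. arXiv:1810.09062, 2018.
\bibitem[Fawzi(2019)]{Faw} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 2019.
\bibitem[Fiedler(1990)]{Fie} M. Fiedler. Expressing a polynomial as the characteristic polynomial of a symmetric matrix. \emph{Linear Algebra Appl.}, 1990.
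\bibitem[Gally and Pfetsch(2016)]{GP} T. Gally and M. Pfetsch. Computing restricted isometry constants via mixed-integer semidefinite programming. Optimization Online, 2016.
\bibitem[Kim et~al.(2019)]{KTR} J. Kim, M. Tawarmalani, and J.-P. Richard. Convexification of permutation-invariant sets and an application to sparse PCA. arXiv:1910.02573, 2019.
\bibitem[Kim and Kojima(2003)]{KK} S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.}, 2003.
\bibitem[Lanczos(1950)]{Lan} C. Lanczos. An iteration method for the solution of the eigenvalue problem of linear differential and integral operators. \emph{J. Res. Nat. Bur. Standards}, 1950.
\bibitem[Li and Xie(2020)]{LX} Y. Li and W. Xie. Exact and approximation algorithms for sparse PCA. arXiv:2008.12438, 2020.
\bibitem[Netzer and Sinn(2009)]{NS} T. Netzer and R. Sinn. A note on the convex hull of finitely many projections of spectrahedra. arXiv preprint, 2009.
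\bibitem[Nie and Ranestad(2009)]{NR} J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.}, 2009. arXiv:0802.1233.
\bibitem[Paterson and Stockmeyer(1973)]{PS} M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 1973.
\bibitem[Scheiderer(2021)]{Sch} C. Scheiderer. Second-order cone representation for convex sets in the plane. \emph{SIAM J. Appl. Algebra Geom.}, 2021. arXiv:2004.04196.
\bibitem[Serre(1992)]{Ser} J.-P. Serre. \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.
\bibitem[Vielma and Nemhauser(2011)]{VN} J. P. Vielma and G. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. \emph{Math. Program.}, 2011.
\bibitem[Yannakakis(1991)]{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
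\bibitem[Zass and Shashua(2006)]{ZS} R. Zass and A. Shashua. Nonnegative sparse PCA. In \emph{Advances in Neural Information Processing Systems}, 2006.
\end{thebibliography}
}
\end{document}
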